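# Provable Horizon-Free Generalization in Path-Dependent Optimal Stopping and Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sample paths are needed to learn an optimal stopping or allocation policy. The inputs at the $H$ stages are independent and have unknown laws, and each payoff is an arbitrary known function of all inputs seen so far. A bound free of $H$ was known for a single stop among independent scalar payoffs. We show that with any path dependence and any number $k$ of stops, $\Theta(\log(1/\delta)/\epsilon^2)$ sample paths are necessary and sufficient to lose at most $\epsilon$ per stop with probability $1-\delta$. The bound does not depend on $H$, on $k$ or on the input spaces, and the comparison is with the best of all history-dependent policies. For $d$ types of resources and arbitrary monotone rewards with bounded marginal values, the answer is $\tilde\Theta(d/\epsilon^2)$, again with no dependence on $H$.

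## 1 Introduction

Many sequential decision problems concern when to spend a limited stock. The holder of a swing option has $k$ exercise rights, a trader has $k$ shares to sell, and an airline has seats on $d$ flights. The payoffs at different times are strongly dependent, but they are commonly modeled as functions of independent inputs, such as price increments or demand shocks. The laws of these inputs must be learned from past sample paths. There are usually few paths and many decision dates, so the dependence of the sample size on the horizon $H$ is the central issue.

Guo et al. (2021) asked for a theory of generalization that rests on independence of the data, with no restriction on the hypotheses. Their bounds are linear in $H$ and require finite supports or a monotonicity property. Jin et al. (2024) removed $H$ for a single stop when the payoff at stage $h$ is the scalar input of that stage. There an optimal policy is a list of thresholds. With path dependence, each threshold becomes an arbitrary function of the history. With $k$ stops, the logarithm of the number of action sequences is also about $k\log(H/k)$. These works leave the following question open:

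> *Can optimal policies for path-dependent stopping and allocation be learned from a number of sample paths that does not grow with the horizon?*

We show that they can. Our setting has a parallel in the work of Wang et al. (2025) on zero-shot generalization in offline reinforcement learning (RL). They contrast two uses of data from many environments. One can keep the environments apart and maximize their average value, or erase their labels and obtain a single *average MDP*. In their setting the first method works and the second is biased. We treat each sample path as an environment and find that the roles are reversed. Our results are the following.

- We identify the obstacles. The average value over intact sample paths overfits at every sample size. Learning is impossible if the inputs may be dependent, and it costs $\log H$ if a payoff may depend on later inputs.
- We determine the sample complexity of path-dependent multiple stopping up to a universal constant. Value iteration on the average MDP of $n$ paths has expected suboptimality $O(k/\sqrt n)$, even for unbounded payoffs with a square-integrable maximum. The main new tool is an energy of the list of marginal values that a Bellman maximization cannot increase.
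- For $d$ resources with $k$ units in total, and without concavity, we prove the rate $\tilde O(k\sqrt{d/n})$ and a lower bound that matches it up to logarithms.

**Table 1.** Sample paths needed for suboptimality $\epsilon k$ when each unit earns at most 1. The last row concerns expected suboptimality.

| Result | Setting | Sample paths |
|---|---|---|
| Guo et al. (2021) | any payoffs, inputs with at most $m$ values | $O(Hm\log(1/\delta)/\epsilon^2)$ |
| Jin et al. (2024) | one stop, independent scalar payoffs | $O(\log^2(1/\delta)/\epsilon^2)$ |
| Theorem 5.4 | $k$ stops, any path dependence | $\Theta(\log(1/\delta)/\epsilon^2)$ |
| Theorems 6.2 and 6.3 | $d$ resources, any path dependence | $\tilde\Theta(d/\epsilon^2)$ |

**Notation** We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $\xi_{1:h}=(\xi_1,\dots,\xi_h)$. Inequalities and positive parts of vectors are coordinatewise. An *interval* is a set of consecutive stages, possibly empty. In our bounds, $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $k$, $n$ and $1/\epsilon$, but never in $H$.

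Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the obstacles. Sections 5 and 6 treat one resource and several resources, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related works

**Learning online policies from samples** The closest work is Jin et al. (2024). Like Guo et al. (2021), they optimize against the product of the empirical marginals, and our Algorithm 1 is the same dynamic program extended to all histories. We also follow them in viewing its estimation errors as a martingale. Our contribution is the analysis for path-dependent payoffs and many units.

Another line of work obtains competitive ratios against a prophet from few samples (Cristi and Ziliotto, 2024; Dütting et al., 2024; Chawla and Dang, 2026), or near-optimal allocations when budgets are large (Ghuge et al., 2025; Teng and Wang, 2026). There the requests themselves are independent. In our model one input can change every later request, so a large budget does not make the problem nearly deterministic.

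**Optimal stopping** Goel et al. (2017) learn within a restricted policy class, with bounds that depend on its complexity and on $\log H$. Random trees (Broadie and Glasserman, 1997), sparse sampling (Kearns et al., 2002) and the expansion of Goldberg and Chen (2018) avoid dependence on the state space by using a conditional simulator. The description of multiple stopping by a sorted list of marginal values is classical (Derman et al., 1972; Meinshausen and Hambly, 2004), and we use it.

**Generalization in RL** Wang et al. (2025) bound the gap of pessimistic empirical risk minimization by a covering term plus a sum of $H$ uncertainty terms. The product of the empirical marginals can be viewed as their average MDP, and we use the decomposition into Bellman errors that they take from Jin et al. (2021). Our model is an MDP with exogenous inputs (Sinclair et al., 2023). Guarantees for general MDPs of this kind grow with the horizon or the effective horizon (Wan et al., 2024; Maran et al., 2026; Pla et al., 2026).

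## 3 Preliminaries

**Path-dependent allocation** A *context* is a sequence $\xi=(\xi_1,\dots,\xi_H)$ of independent inputs. The input $\xi_h$ takes values in an arbitrary measurable space and has an unknown law $P_h$. The agent starts with a stock $y_0=B\in\mathbb Z_{\ge1}^d$. Let
$$k=\|B\|_1,\qquad \mathcal Y=\{y\in\mathbb Z^d:0\le y\le B\}.$$
At stage $h$ the agent sees $\xi_h$ and spends an integer vector $0\le x_h\le y_{h-1}$. It receives $r_h(x_h;\xi_{1:h})$ and keeps $y_h=y_{h-1}-x_h$. The functions $r_h$ are known, real-valued, measurable, nondecreasing in $x$, and zero at $x=0$. We usually omit the argument $\xi_{1:h}$.

**Policy and value** A policy chooses $x_h$ as a measurable function of $\xi_{1:h}$ and, possibly, an independent random seed. Define
$$J(\pi)=\mathbb E_\xi\sum_{h=1}^H r_h(x_h),\qquad J^*=\sup_\pi J(\pi),\qquad \mathrm{SubOpt}(\pi)=J^*-J(\pi).$$
The supremum is over all policies. Restricting it to deterministic ones does not change it.

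**Definition 3.1.** A *selling problem* has $d=1$ and $r_h(x)=\sum_{j\le x}b_{h,j}$, where the bids $b_{h,1}\ge\dots\ge b_{h,k}\ge0$ are functions of $\xi_{1:h}$. *Multiple stopping* is the case where $b_{h,1}=Z_h$ is the stopping payoff and the other bids are zero.

**Remark 3.2.** Examples include Bermudan, Asian and swing options on any number of assets with independent return vectors, and liquidation with a concave revenue curve that depends on the history. We assume no continuity, monotonicity or Markov property in the inputs.

**Data collection process** The learner receives $n\ge2$ independent contexts $\xi^{(1)},\dots,\xi^{(n)}$. Let $\mathcal D_h=(\xi_h^{(i)})_{i\in[n]}$. For a function $f$ of $\xi_{1:h}$, define the following functions of $\xi_{1:h-1}$:
$$P_hf=\int f(\xi_{1:h-1},u)\,P_h(du),\qquad \hat P_hf=\frac1n\sum_{i=1}^n f(\xi_{1:h-1},\xi_h^{(i)}),\qquad \mathbb V_hf=P_hf^2-(P_hf)^2 .$$
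From now on $\xi$ is a fresh context. The symbol $\mathbb E_\xi$ averages over it with the data fixed, and $\mathbb E$ averages over both.

## 4 Obstacles to horizon-free generalization

Each context defines a deterministic MDP whose state is the history and the stock. At stage $h$ this MDP appends the context's $h$-th input to whatever history it is given. Empirical risk minimization maximizes the average return over the $n$ training MDPs. The next proposition shows that this objective is misleading, and that two features of our model are necessary.

**Proposition 4.1.** Consider one stop, with payoffs in $[0,1]$.

(i) There is an instance with $H=2$ on which the largest average training return has expectation $J^*+1/4$ for every $n$.

(ii) If the inputs may be dependent, then for every $n$ and every learner there is an instance with $H=2$ and $\mathbb E\,\mathrm{SubOpt}\ge1/8$.

(iii) Suppose the inputs are independent, but the payoff for stopping at stage $h$ may depend on later inputs. For $H\ge5$, every learner has $\mathbb E\,\mathrm{SubOpt}\ge\frac1{16}\min\{1,\sqrt{\ln(H-1)/n}\}$ on some instance.

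*Proof.* See Appendix A.

In (i), the first input identifies the training context, so a policy can memorize its future. Erasing the context labels prevents this. Averaging the transitions of the $n$ training MDPs with equal weights gives the MDP that draws each input independently from $\hat P_h$.

Wang et al. (2025) show that values in an average MDP can differ from average values even with unlimited data. Here the population average MDP draws the inputs from $P_1\otimes\dots\otimes P_H$, which is their true law. That bias therefore vanishes, and only estimation error remains. By (iii), a horizon-free bound on this error must use more than independence and the number of action sequences.

## 5 Provable optimal stopping with horizon-free generalization

### 5.1 Value iteration on the average MDP

> **Algorithm 1** Average-MDP value iteration
>
> **Input:** $\mathcal D_1,\dots,\mathcal D_H$.
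> 1. Set $\hat V_H\equiv0$.
> 2. For $h=H,\dots,1$, at every history and every stock $y$, define
> $$\hat W_h(y)=\max_{0\le x\le y}\{r_h(x)+\hat V_h(y-x)\},\qquad \hat V_{h-1}(y)=\hat P_h\hat W_h(y).$$
> 3. Return the policy $\hat\pi$ that plays the maximizing $x$, with ties broken in a fixed order.

The recursion is defined at every history, including those made of inputs that never appear in the data. At test time it is evaluated at the history actually observed. This matters because uniform convergence over policies fails even in the average MDP: a policy can behave well on the sampled inputs and badly elsewhere.

The Bellman error of the algorithm is
$$\iota_h(y)=(\hat P_h-P_h)\hat W_h(y).$$
Bounding each $|\iota_h|$ and adding the bounds would introduce $H$. For selling problems we use one uncertainty term for the whole trajectory:
$$\Gamma=\mathbb E_\xi\max_{k\ge y_0\ge\dots\ge y_{H-1}\ge0}\Big|\sum_{h=1}^H\iota_h(y_{h-1})\Big|.$$
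The maximum covers every stock trajectory, including those chosen with knowledge of the data.

### 5.2 The optimal rate

**Theorem 5.1.** Consider a selling problem with $\sigma^2=\mathbb E[\max_h b_{h,1}^2]<\infty$. For all $H$, $k$ and $n\ge2$,
$$\max\Big\{\mathbb E\,\mathrm{SubOpt}(\hat\pi),\ \mathbb E\big|\hat V_0(k)-J^*\big|\Big\}\ \le\ \mathbb E\Gamma\ \le\ \frac{23\,k\sigma}{\sqrt{n-1}} .$$

*Proof.* See Appendix B.2.

The proof expands $y\mapsto\iota_h(y)$ in tent functions at dyadic scales. A decreasing stock crosses each tent once, so Doob's inequality controls each coefficient without a union bound over stages. It remains to add up the contributions of about $k$ tents. A Bellman maximization inserts bids into a sorted list of marginal values, which can only spread the existing entries further apart in rank. This gives a bound on the variance of the coefficients, summed over all stages and all tents of one scale. The contributions of the scales then form a geometric series.

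**Remark 5.2.** If an arbitrary adapted process is generated by a simulator, its random seeds are independent inputs. For $k=1$, $\hat V_0$ is then the high-biased random-tree estimator of Broadie and Glasserman (1997), with common random numbers within each level. Theorem 5.1 shows that $O(\sigma^2/\epsilon^2)$ branches per node give expected error $\epsilon$ for any number of exercise dates.

**Remark 5.3.** Our bounds concern data. For general payoffs, evaluating the recursion can take time of order $n^H$. If the payoffs depend on the history through a recursively updated statistic with finitely many values, the time is polynomial in $H$, $n$, $|\mathcal Y|$ and the number of those values.

To obtain high confidence we combine the two uses of data. The average MDP proposes a few policies, and empirical risk minimization over intact contexts selects one.

> **Algorithm 2** Validated value iteration
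>
> **Input:** accuracy $\epsilon$ and confidence $\delta$.
> 1. Run Algorithm 1 on $m=\lceil\log_2(2/\delta)\rceil$ disjoint batches of $1+\lceil(92/\epsilon)^2\rceil$ contexts each.
> 2. Return the resulting policy with the largest average return on $\lceil8\epsilon^{-2}\ln(4m/\delta)\rceil$ further contexts.

**Theorem 5.4.** Let $0<\epsilon\le1/12$ and $0<\delta\le1/8$, and let all bids lie in $[0,1]$.

(i) On every selling problem, Algorithm 2 uses $O(\log(1/\delta)/\epsilon^2)$ contexts and has $\mathrm{SubOpt}\le\epsilon k$ with probability at least $1-\delta$.

(ii) For every $k$ and $H\ge2k$, there is a multiple stopping problem on which any learner with this guarantee for all input laws needs $n\ge\ln(1/(4\delta))/(144\epsilon^2)$.

*Proof.* See Appendix B.3.

Thus learning the best history-dependent exercise policy takes, up to a constant, as many samples as estimating the bias of one coin.

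## 6 Provable generalization with several resources

We now allow any $d$ and drop concavity.

**Assumption 6.1.** At every history, $0\le r_h(x+e_i)-r_h(x)\le1$ whenever $x,x+e_i\in\mathcal Y$, where $e_i$ is a coordinate vector.

This permits complementarities. For instance, network revenue management has $r_h(x)=f_h\mathbf 1\{x\ge a_h\}$, where the fare $f_h\in[0,1]$ and the requested bundle $a_h\ne0$ may depend on the entire history.

**Theorem 6.2.** Under Assumption 6.1, for even $n$ and every $H$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le10\,k\log_2(4k)\sqrt{\frac\lambda n},\qquad \lambda=1+\ln\big(48nk^2|\mathcal Y|^2\big).$$
Since $k<|\mathcal Y|\le(1+k/d)^d$, we have $\lambda=O(d\log(1+k/d)+\log n)$.

*Proof.* See Appendix C.1.

**Theorem 6.3.** Let $d\ge128$ and $B=(b,\dots,b)$ with $b\ge1$. There are rewards satisfying Assumption 6.1, with $H=2$, such that every learner has
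$$\mathbb E\,\mathrm{SubOpt}\ge\frac k{128}\min\Big\{1,\sqrt{\frac d{128n}}\Big\}$$
for some input laws.

*Proof.* See Appendix C.2.

Hence expected suboptimality $\epsilon k$ takes $\tilde\Theta(d/\epsilon^2)$ contexts for small $\epsilon$. For $d<128$, the lower bound follows from the argument for Theorem 5.4(ii), with rewards that treat all units alike. The number of resource types enters linearly, the number of units enters only through logarithms, and the horizon does not enter.

## 7 Conclusion and Future Work

With independent inputs, path dependence does not make the sample complexity of stopping or allocation grow with the horizon. For multiple stopping we determined it up to a constant, and it does not grow with the number of stops either. For several resources our bounds differ by logarithmic factors, and we do not know whether any dependence on $k$ is necessary there. Another open direction is to find which forms of weak dependence between inputs still allow horizon-free learning.

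# Appendix

- Appendix A proves Proposition 4.1.
- Appendix B gives two general lemmas and proves Theorems 5.1 and 5.4.
- Appendix C proves Theorems 6.2 and 6.3.

## A Results in Section 4

We use the following standard bound.

**Lemma A.1.** Let $N\ge4$ and $\Delta=\frac14\min\{1,\sqrt{\ln N/n}\}$. One of $N$ independent coins has mean $\frac12+\Delta$, and the others are fair. Given $n$ tosses of each, any rule fails to select the biased coin with probability at least $1/4$ for some position of that coin.

*Proof.* Choose the position uniformly. For each position, the KL divergence of the data from the all-fair law is at most $4n\Delta^2\le\frac14\ln N$. This also bounds the mutual information between position and data. By Fano's inequality, the success probability is at most $(\frac14\ln N+\ln2)/\ln N\le\frac34$. ∎

*Proof of Proposition 4.1.* For (i) and (ii), take $Z_1=1/2$ and $Z_2=\xi_2\in\{0,1\}$.

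(i) Let $\xi_1$ be uniform on $[0,1]$ and let $\xi_2$ be fair, so $J^*=1/2$. The training values of $\xi_1$ are almost surely distinct. One policy can therefore earn $\max\{1/2,\xi_2^{(i)}\}$ on every training context, and this has mean $3/4$.

(ii) Let $\xi_1$ be uniform on $[2n]$ and let $\xi_2=f(\xi_1)$ for a uniformly random $f:[2n]\to\{0,1\}$. With probability at least $1/2$, the fresh $\xi_1$ is absent from the data. Given this event, the learner earns at most $1/2$ on average and the optimal policy earns $3/4$. Hence some $f$ gives expected suboptimality at least $1/8$.

(iii) Let the first $H-1$ inputs be constant, and let $\xi_H$ consist of the $N=H-1$ coins of Lemma A.1. Stopping at $h<H$ pays coin $h$, and stopping at $H$ pays zero. Failing to select the biased coin loses at least $\Delta$. ∎

## B Proof of Theorems in Section 5

### B.1 Two general lemmas

Let $\mathcal G_h$ be the $\sigma$-field generated by the whole fresh context and $\mathcal D_{h+1},\dots,\mathcal D_H$. These fields grow as $h$ decreases. Call $f$ *$h$-admissible* if it is a square-integrable function of $\xi_{1:h}$ and $\mathcal D_{h+1},\dots,\mathcal D_H$.

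By construction, $\hat V_h(y)$ and $\hat W_h(y)$ depend only on these variables. Their square integrability is checked in B.2 and C.1.

**Lemma B.1.** Let $f_h$ be $h$-admissible for each $h$, and let $X_h=(\hat P_h-P_h)f_h$. Then
$$\mathbb EX_h^2=\frac{\mathbb E\,\mathbb V_hf_h}{n}=\frac{\mathbb Ef_h^2-\mathbb E(\hat P_hf_h)^2}{n-1}.\tag{1}$$
Moreover, with $\|X\|_*=(\sum_h\mathbb EX_h^2)^{1/2}$,
$$\mathbb E\max_{\text{intervals }I}\Big|\sum_{h\in I}X_h\Big|\le4\|X\|_* .\tag{2}$$

*Proof.* Given $\mathcal G_h$, the variable $\hat P_hf_h$ is an average of $n$ i.i.d. terms with mean $P_hf_h$ and variance $\mathbb V_hf_h$. This gives the first equality in (1). The second follows from
$$\mathbb E(\hat P_hf_h)^2=\mathbb E(P_hf_h)^2+\tfrac1n\mathbb E\,\mathbb V_hf_h,\qquad \mathbb Ef_h^2=\mathbb E(P_hf_h)^2+\mathbb E\,\mathbb V_hf_h .$$

Also, $X_h$ is $\mathcal G_{h-1}$-measurable and $\mathbb E[X_h\mid\mathcal G_h]=0$. So $\sum_{t\ge h}X_t$ is a martingale as $h$ decreases. By Doob's $L^2$ inequality, its largest absolute value has mean at most $2\|X\|_*$. Every interval sum is a difference of two of its values. ∎

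**Lemma B.2.** Let $\pi$ be a deterministic policy, possibly depending on the data, with stock trajectory $(y_h^\pi)$ on the fresh context. Then
$$\hat V_0(B)\ge J(\pi)+\mathbb E_\xi\sum_h\iota_h(y^\pi_{h-1}),\tag{3}$$
with equality for $\hat\pi$. Consequently,
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\mathbb E\sum_h\iota_h(y^{\hat\pi}_{h-1}).\tag{4}$$

*Proof.* With the data fixed, $y^\pi_{h-1}$ depends only on $\xi_{1:h-1}$. Therefore
$$\mathbb E_\xi\hat V_{h-1}(y^\pi_{h-1})=\mathbb E_\xi\,\iota_h(y^\pi_{h-1})+\mathbb E_\xi\hat W_h(y^\pi_{h-1}).$$
We have $\hat W_h(y^\pi_{h-1})\ge r_h(x_h)+\hat V_h(y^\pi_h)$, with equality for $\hat\pi$. Summing over $h$ proves (3).

If $\pi$ does not depend on the data, then $y^\pi_{h-1}$ is $\mathcal G_h$-measurable, so $\mathbb E\,\iota_h(y^\pi_{h-1})=0$. Thus $\mathbb E\hat V_0(B)\ge J^*$. The equality case of (3) now gives (4). ∎

### B.2 Proof of Theorem 5.1

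By (3),
$$J^*-\Gamma\le\hat V_0(k)\le J(\hat\pi)+\Gamma\le J^*+\Gamma.$$
Together with (4), this proves the first inequality of the theorem. It remains to bound $\mathbb E\Gamma$.

**Step 1: marginal values.** Extend the recursion to all integers $y\ge0$ by appending zero bids. This does not change it for $y\le k$. For $j\ge1$, put
$$C_h^j=\hat V_h(j)-\hat V_h(j-1),\qquad U_h^j=\hat W_h(j)-\hat W_h(j-1).$$
If $C_h$ is nonnegative and nonincreasing, then $\hat W_h(y)$ is the sum of the $y$ largest entries among $C_h$ and the bids of stage $h$. So $U_h$ is the sorted merge of these two lists, and $C_{h-1}=\hat P_hU_h$. Induction from $C_H=0$ shows that all these lists are nonnegative, nonincreasing, and zero for $j>kH$. Also $U_h^j\ge C_h^j$.

Define $M_H=\max_tb_{t,1}$ and $M_{h-1}=\hat P_hM_h$. By (1) and induction, $M_h$ is $h$-admissible and $\mathbb EM_h^2\le\sigma^2$. We claim that at every history,
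$$M_h\ge\max_{t\le h}b_{t,1}\qquad\text{and}\qquad M_h\ge C_h^1 .$$
Both hold at $h=H$. If they hold at $h$, then $M_h\ge U_h^1$. Applying $\hat P_h$ gives both at $h-1$, because earlier bids do not depend on $\xi_h$. In particular, all marginal values are square-integrable.

Set $C_h^j=U_h^j=M_h$ for $j\le0$. The lists are now nonincreasing on $\mathbb Z$, and $C_{h-1}^j=\hat P_hU_h^j$ for every $j\in\mathbb Z$. Let $\nu_h^j=(\hat P_h-P_h)U_h^j$, so that
$$\iota_h(y)=\sum_{j=1}^y\nu_h^j.$$
Write $\tau=\sigma/\sqrt{n-1}$.

**Step 2: one level.** Apply (1) to $f_h=M_h$. The sum over $h$ telescopes, so $\|\nu^0\|_*\le\tau$.

For $j\ge1$, apply (1) to $f_h=M_h-U_h^j$. Since $0\le f_h\le M_h-C_h^j$,
$$(n-1)\,\mathbb E(\nu_h^0-\nu_h^j)^2\le\mathbb E(M_h-C_h^j)^2-\mathbb E(M_{h-1}-C_{h-1}^j)^2.$$
This also telescopes, so $\|\nu^0-\nu^j\|_*\le\tau$. By the triangle inequality, $\|\nu^j\|_*\le2\tau$, and hence
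$$\|\iota(y)\|_*\le2y\tau .\tag{5}$$

**Step 3: the energy.** For an integer $s\ge1$ and a sequence $w$ on $\mathbb Z$, define
$$\mathcal E_s(w)=\sum_{j\in\mathbb Z}(w^j-w^{j+s})^2 .$$
For our lists, only the terms with $-s<j\le kH$ can be nonzero.

**Lemma B.3.** At every history, $\mathcal E_s(U_h)\le\mathcal E_s(C_h)$.

*Proof.* Let $w$ be either list. For $0\le t<M_h$, let $N_w(t)=\#\{j\ge1:w^j>t\}$. For every $j\in\mathbb Z$, we have $w^j>t$ exactly when $j\le N_w(t)$. Therefore
$$w^j-w^{j+s}=\int_0^{M_h}\mathbf 1\{j\le N_w(t)<j+s\}\,dt .$$
Squaring and summing over $j$ gives
$$\mathcal E_s(w)=\int_0^{M_h}\!\!\int_0^{M_h}\big(s-|N_w(t)-N_w(t')|\big)_+\,dt\,dt' .$$
Because $U_h$ is a merge,
$$N_{U_h}(t)=N_{C_h}(t)+\#\{j:b_{h,j}>t\}.$$
Both summands are nonincreasing in $t$. Hence $|N_{U_h}(t)-N_{U_h}(t')|\ge|N_{C_h}(t)-N_{C_h}(t')|$, and the integrand is no larger for $U_h$ than for $C_h$. ∎

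Apply (1) to each $f_h=U_h^j-U_h^{j+s}$ and sum over $j$. By Lemma B.3,
$$(n-1)\,\mathbb E\,\mathcal E_s(\nu_h)=\mathbb E\,\mathcal E_s(U_h)-\mathbb E\,\mathcal E_s(C_{h-1})\le\mathbb E\,\mathcal E_s(C_h)-\mathbb E\,\mathcal E_s(C_{h-1}).$$
Since $\mathcal E_s(C_H)=sM_H^2$, summing over $h$ yields
$$\sum_h\mathbb E\,\mathcal E_s(\nu_h)\le s\tau^2 .\tag{6}$$

**Step 4: expansion in tents.** Let $K$ be the power of two with $k\le K<2k$. For $s\in\{1,2,4,\dots,K/2\}$ and $a\in\{0,2s,\dots,K-2s\}$, define
$$T_{s,a}(y)=\Big(1-\frac{|y-a-s|}{s}\Big)_+,\qquad X_h^{s,a}=\iota_h(a+s)-\frac{\iota_h(a)+\iota_h(a+2s)}2 .$$
There are no such pairs if $K=1$. Since $\iota_h(0)=0$, linear interpolation on successively finer dyadic grids gives the Faber–Schauder expansion
$$\iota_h(y)=\frac yK\,\iota_h(K)+\sum_{s,a}T_{s,a}(y)\,X_h^{s,a},\qquad y=0,\dots,K .$$

Let $(y_h)$ be any nonincreasing trajectory, and let $T$ be a tent or the function $y/K$. For each $t\in[0,1]$, the set $\{h:T(y_{h-1})>t\}$ is an interval. So for any numbers $X_h$,
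$$\Big|\sum_hT(y_{h-1})X_h\Big|=\Big|\int_0^1\sum_{h:\,T(y_{h-1})>t}X_h\,dt\Big|\le\max_I\Big|\sum_{h\in I}X_h\Big| .$$
The right side does not depend on the trajectory. Each coefficient sequence in the expansion has the form required by Lemma B.1, so (2) gives
$$\mathbb E\Gamma\le4\|\iota(K)\|_*+4\sum_{s,a}\|X^{s,a}\|_* .\tag{7}$$

We have $X_h^{s,a}=\frac12\sum_{j=a+1}^{a+s}(\nu_h^j-\nu_h^{j+s})$. For fixed $s$, these ranges of $j$ are disjoint. The Cauchy–Schwarz inequality therefore gives
$$\sum_a(X_h^{s,a})^2\le\frac s4\,\mathcal E_s(\nu_h).$$
By (6), $\sum_a\|X^{s,a}\|_*^2\le s^2\tau^2/4$. There are $K/(2s)$ values of $a$, so
$$\sum_a\|X^{s,a}\|_*\le\tau\sqrt{Ks/8}.$$
Finally, $\sum_s\sqrt s\le(1+\sqrt2)\sqrt K$. Substituting these bounds and (5) into (7),
$$\mathbb E\Gamma\le4\Big(2+\frac{1+\sqrt2}{\sqrt8}\Big)K\tau\le11.5\,K\tau\le23\,k\tau. \qquad∎$$

### B.3 Proof of Theorem 5.4

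(i) By Theorem 5.1, each candidate has expected suboptimality at most $\epsilon k/4$. By Markov's inequality, it is $\epsilon k/2$-optimal with probability at least $1/2$. The batches are independent, so some candidate is $\epsilon k/2$-optimal with probability at least $1-\delta/2$.

Returns lie in $[0,k]$. By Hoeffding's inequality and a union bound, all $m$ validation averages are within $\epsilon k/4$ of their means with probability at least $1-\delta/2$. On these two events, the selected policy is $\epsilon k$-optimal.

(ii) Let $\Delta=3\epsilon\le1/4$. The input $\xi_{k+1}$ is Bernoulli with mean $p=\frac12\pm\Delta$, and all other inputs are constant. Stages $1,\dots,k$ pay $1/2$, stages $k+1,\dots,2k$ pay $\xi_{k+1}$, and later stages pay zero. Then $J^*=k\max\{1/2,p\}$.

A policy that makes $t$ stops on average in the first $k$ stages has value at most $t/2+(k-t)p$. To be $\epsilon k$-optimal, it needs $t\le k/3$ under the plus sign and $t\ge2k/3$ under the minus sign. The learner thus gives a test between the signs with both error probabilities at most $\delta$.

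The Bretagnolle–Huber inequality says that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Here
$$\mathrm{KL}=2n\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16n\Delta^2=144n\epsilon^2.$$
Hence $2\delta\ge\frac12e^{-144n\epsilon^2}$, which is the claim. ∎

## C Results in Section 6

### C.1 Proof of Theorem 6.2

We need a deviation bound for all intervals whose cost depends on the total variance and not on $H$. Its proof uses the reflected sum of Page (1954).

**Lemma C.1.** Suppose each $X_h$ is $\mathcal G_{h-1}$-measurable. Suppose also that, given $\mathcal G_h$, it is the centered average of $m$ i.i.d. variables in $[0,1]$ with variance $v_h$. For $\gamma\in(0,1]$, let
$$S=\max_I\sum_{h\in I}(\gamma mX_h-\gamma^2mv_h).$$
Then for all $t\ge2$,
$$\mathbb P(S\ge t)\le2e^{-t}\gamma^2m\,\mathbb E\sum_hv_h .$$
The same holds with $-X_h$ in place of $X_h$.

*Proof.* Let $A_h=\gamma mX_h-\gamma^2mv_h$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{A_h}\mid\mathcal G_h]\le1$. Put $S_{H+1}=0$ and $S_h=(S_{h+1}+A_h)_+$, so that $S=\max_hS_h$.

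The function $\psi(x)=e^x-1-x$ is nonnegative and vanishes at zero. Therefore
$$\mathbb E[\psi(S_h)\mid\mathcal G_h]\le\mathbb E[\psi(S_{h+1}+A_h)\mid\mathcal G_h]\le\psi(S_{h+1})+\gamma^2mv_h .$$
Run $h$ downward and stop when $S_h\ge t$ or $h=1$. Optional stopping gives $\psi(t)\,\mathbb P(S\ge t)\le\gamma^2m\,\mathbb E\sum_hv_h$. Finally, $\psi(t)\ge e^t/2$ for $t\ge2$. The proof for $-X_h$ is identical. ∎

Let $L=\lfloor\log_2k\rfloor+1$ and $\rho=(L+1)\sqrt{\lambda/n}$. Since $L+1\le\log_2(4k)$, it suffices to prove $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le10k\rho$. Returns lie in $[0,k]$, so we may assume $\rho\le1/10$. Set $\gamma=\frac14\sqrt{\lambda/n}$.

**Step 1: regularity.** The functions $\hat V_h$ and $\hat W_h$ vanish at zero, are nondecreasing, and are 1-Lipschitz in $\ell_1$. This follows by backward induction. Averaging preserves all three properties, and maximization clearly preserves the first two.

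For the third, let $x$ be optimal at stock $y+e_i$. At stock $y$, play $x$ if it is feasible and $x-e_i$ otherwise. Either choice loses at most 1. In particular, all values lie in $[0,k]$.

Define the gain $g_h(y)=\hat W_h(y)-\hat V_h(y)\ge0$. Apply (1) to $f_h=k-\hat W_h(y)$, which lies in $[0,k-\hat V_h(y)]$. Telescoping as in Step 2 of B.2 gives
$$\sum_h\mathbb E\,\mathbb V_h\hat W_h(y)\le\frac n{n-1}k^2\le2k^2 .\tag{8}$$

**Step 2: deviations for fixed pairs.** For a pair $p=(a,a')$ in $\mathcal Y$ with $a\ge a'$ and $a\ne a'$, define
$$u_h^p=\frac{\hat W_h(a)-\hat W_h(a')}{\|a-a'\|_1},\qquad \bar u_h^p=\frac{\hat V_h(a)-\hat V_h(a')}{\|a-a'\|_1},\qquad v_h^p=\mathbb V_hu_h^p .$$
Both slopes lie in $[0,1]$, and $\hat P_hu_h^p=\bar u_{h-1}^p$. By (8), $\sum_h\mathbb Ev_h^p\le8k^2$.

For each $p$ we apply Lemma C.1 three times. The first two applications are to $\pm(\hat P_h-P_h)u_h^p$, with $m=n$ and parameter $\gamma$.

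For the third, split $\mathcal D_h$ into $n/2$ groups of two. For each group, take the square of the average of $u_h^p$ over its two members. Given $\mathcal G_h$, these squares are i.i.d. in $[0,1]$ with mean $(P_hu_h^p)^2+v_h^p/2$. Their variance is at most $2v_h^p$, because squaring is 2-Lipschitz on $[0,1]$. By Jensen's inequality, their average is at least $(\hat P_hu_h^p)^2$. Apply the lemma to their centered average, with $m=n/2$ and parameter $1/8$.

Let $\Lambda$ be the largest of the resulting variables $S$, over all pairs. For $t\ge2$, a union bound gives $\mathbb P(\Lambda\ge t)\le48nk^2|\mathcal Y|^2e^{-t}$. Integrating this tail gives $\mathbb E\Lambda\le\lambda$. By the definition of $\Lambda$, for every pair $p$ and every interval $I$,
$$\Big|\sum_{h\in I}(\hat P_h-P_h)u_h^p\Big|\le\gamma\sum_{h\in I}v_h^p+\frac\Lambda{\gamma n},\tag{9}$$
$$\sum_{h\in I}\big[(\hat P_hu_h^p)^2-(P_hu_h^p)^2\big]\le\frac34\sum_{h\in I}v_h^p+\frac{16\Lambda}n .\tag{10}$$

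**Step 3: chaining along the learned trajectory.** Run $\hat\pi$ on the fresh context. List the units in the order in which they are spent, ordering those of one stage by resource index. Let $z_t$ be the stock after the first $t$ listed units are removed. Let $t_h=k-\|y_h\|_1$ be the number spent through stage $h$. For $0\le\ell\le L$ and $1\le h\le H+1$, define
$$a_h^\ell=z_{2^\ell\lfloor t_{h-1}/2^\ell\rfloor}.$$
Then $a_h^0=y_{h-1}$ and $a_h^L=B$. Each $a_h^\ell$ is determined by the data and $\xi_{1:h-1}$, and is nonincreasing in $h$.

For $\ell<L$, the *link* at level $\ell$ and stage $h$ is the pair $(a_h^{\ell+1},a_h^\ell)$, and we put $s_\ell=2^\ell$. At level $L$, the link is $(B,0)$ and $s_L=k$. Call a link *active* if its endpoints differ. Their distance is then exactly $s_\ell$.

The active stages of level $\ell$ split into at most $k/s_\ell$ intervals, on each of which the link is constant. Indeed, for $\ell<L$ there is one interval for each odd value taken by $\lfloor t_{h-1}/2^\ell\rfloor$, and level $L$ has a single interval.

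Let $u_h^\ell$ and $v_h^\ell$ be the quantities of Step 2 for this link when it is active, and zero otherwise. Define the finite quantities
$$Q_\ell=s_\ell\,\mathbb E\sum_hv_h^\ell,\qquad R=\sum_{\ell=0}^Ls_\ell\,\mathbb E\Big|\sum_h(\hat P_h-P_h)u_h^\ell\Big| .$$
Since $\iota_h(0)=0$,
$$\iota_h(a_h^\ell)=s_L(\hat P_h-P_h)u_h^L-\sum_{\ell\le j<L}s_j(\hat P_h-P_h)u_h^j .$$
Hence
$$\Big|\mathbb E\sum_h\iota_h(a_h^\ell)\Big|\le R\qquad\text{for every }\ell .\tag{11}$$
In particular, (4) gives $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le R$. Applying (9) on each interval of each level yields
$$R\le\sum_{\ell=0}^L\Big(\gamma Q_\ell+\frac{k\lambda}{\gamma n}\Big).\tag{12}$$

**Step 4: variance along the trajectory.** We first bound the accumulated gains. Since $a_h^\ell$ does not depend on $\xi_h$,
$$\mathbb Eg_h(a_h^\ell)=\mathbb E\hat V_{h-1}(a_h^\ell)-\mathbb E\hat V_h(a_h^\ell)-\mathbb E\,\iota_h(a_h^\ell).$$
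Monotonicity gives $\hat V_h(a_h^\ell)\ge\hat V_h(a_{h+1}^\ell)$. Summing over $h$ and using (11),
$$\mathbb E\sum_hg_h(a_h^\ell)\le k+R .\tag{13}$$

Now take an interval $I$ on which the link of level $\ell$ is a constant active pair $p=(a,a')$. Write
$$(u_h^p)^2-(P_hu_h^p)^2=\big[(u_h^p)^2-(\bar u_h^p)^2\big]+\big[(\bar u_h^p)^2-(\bar u_{h-1}^p)^2\big]+\big[(\hat P_hu_h^p)^2-(P_hu_h^p)^2\big].$$
The first bracket is at most $2g_h(a)/s_\ell$, because $u_h^p-\bar u_h^p=(g_h(a)-g_h(a'))/s_\ell$. The second telescopes over $I$ to at most 1. The sum of the third over $I$ is bounded by (10). Thus
$$\sum_{h\in I}\big[(u_h^p)^2-(P_hu_h^p)^2\big]\le\frac2{s_\ell}\sum_{h\in I}g_h(a)+1+\frac34\sum_{h\in I}v_h^p+\frac{16\Lambda}n .$$

Multiply by $s_\ell$, sum over the at most $k/s_\ell$ intervals, and take expectations. The link at stage $h$ is determined before $\xi_h$ is drawn, so the left side becomes $Q_\ell$. The upper endpoint of the link is $a_h^{\min\{\ell+1,L\}}$, and gains are nonnegative, so (13) applies. We obtain
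$$Q_\ell\le2(k+R)+k+\tfrac34Q_\ell+16k\lambda/n .$$
Since $\lambda/n\le1/16$, this gives $Q_\ell\le16k+8R$.

Substituting into (12) with $\gamma=\frac14\sqrt{\lambda/n}$ gives $R\le8k\rho+2\rho R$. As $\rho\le1/10$, we conclude that $R\le10k\rho$. ∎

### C.2 Proof of Theorem 6.3

Let $\theta=k/8$ and $N=\lfloor e^{d/64}\rfloor$. Then $N\ge4$ and $\ln N\ge d/128$.

Draw $N$ vectors independently and uniformly from $\{0,b\}^d$. For an ordered pair $w,w'$, the variable $\|(w-w')_+\|_1/b$ is binomial with parameters $d$ and $1/4$. By Hoeffding's inequality, it is below $d/8$ with probability at most $e^{-d/32}$. Since $N(N-1)e^{-d/32}<1$, there is a set $\mathcal C$ of $N$ vectors with
$$\|(w-w')_+\|_1\ge\theta\qquad\text{for all distinct }w,w'\in\mathcal C .\tag{14}$$

Define $\phi_w(x)=(\theta-\|(w-x)_+\|_1)_+$. Let $\xi_1$ be constant, and let $\xi_2\in\{0,1\}^{\mathcal C}$ consist of the coins of Lemma A.1. Set
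$$r_1(x)=\max_{w\in\mathcal C}\phi_w(x),\qquad r_2(x)=\max_{w\in\mathcal C}\xi_{2,w}\,\phi_{B-w}(x).$$
These rewards are nondecreasing and 1-Lipschitz. They vanish at zero, because (14) implies $\|w\|_1\ge\theta$ and $\|B-w\|_1\ge\theta$.

Spending $w\in\mathcal C$ and then $B-w$ earns at least $\theta(1+\xi_{2,w})$. We claim that every first action $x$ leads to a return of at most $\theta(1+\xi_{2,w})$, for some $w$ that depends only on $x$. By monotonicity, we may assume that the second action is $B-x$.

If $r_1(x)=0$, any $w$ works. Otherwise let $w$ attain $r_1(x)=\theta-\alpha$, where $\alpha=\|(w-x)_+\|_1$. For $w'\ne w$, (14) gives $\|(x-w')_+\|_1\ge\theta-\alpha$, so $\phi_{B-w'}(B-x)\le\alpha$. The return is therefore at most
$$\theta-\alpha+\max\{\theta\xi_{2,w},\alpha\}\le\theta(1+\xi_{2,w}),$$
which proves the claim.

A learner thus yields a rule for selecting a coin, and it loses at least $\theta\Delta$ when this rule misses the biased coin. By Lemma A.1, for some input law,
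$$\mathbb E\,\mathrm{SubOpt}\ge\frac{\theta\Delta}4\ge\frac k{128}\min\Big\{1,\sqrt{\frac d{128n}}\Big\}.\qquad∎$$
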